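# Frank-Wolfe SVM Training under Label Noise. Lower Bounds and Collapse to a Constant Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe (FW) methods, among them the SWAP method of Allende, Frandi, Ñanculef and Sartori, are used to train $L_2$-SVMs because their iteration bounds do not involve the number $m$ of examples. We show that, for the Gaussian kernel and noisy labels, these bounds cannot be improved to guarantees on prediction.

We first construct training sets with repeated inputs on which FW, SWAP and all similar greedy methods, with ties broken by index, need $\Omega(m)$ iterations to beat random guessing by a constant. For FW this order is optimal.

We then consider every distribution on $[0,1]^d$ in which both labels have a density bounded below. If $T\to\infty$ and $m\ge T(\ln T)^{2d+1}$, then with high probability, from any start of bounded support, all but $o(T)$ of the first $T$ FW iterates assign *the same class to every input*. This holds for every fixed bandwidth and regularization parameter $C$. For very small $C$, the same collapse occurs in all but an $O(C)$ fraction of the non-drop steps of SWAP. The main tool is a potential function for the oscillation caused by exact line search.

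## 1 Introduction

This paper concerns the classifiers produced by Frank-Wolfe (FW) methods while they solve the $L_2$-SVM problem

$$
\underset{\alpha}{\text{maximize}}\ \ g(\alpha)=-\alpha^TK\alpha\quad\text{subject to}\quad \sum\nolimits_l\alpha_l=1,\ \ \alpha\ge0. \tag{1}
$$

The data are examples $(x_l,y_l)\in\mathbb R^d\times\{\pm1\}$, $l=1,\dots,m$, and

$$
K_{lj}=y_ly_j\,\kappa(x_l,x_j)+\delta_{lj}/C,\qquad \kappa(x,x')=1+e^{-\|x-x'\|^2/(2\sigma^2)}.
$$

The constant in $\kappa$ accounts for the bias. A feasible $\alpha$ classifies $x$ by the sign of $\sum_l\alpha_ly_l\kappa(x_l,x)$.

**FW Methods and the Question Studied Here.** FW reaches a primal-dual gap $\varepsilon$ in $O(1/\varepsilon)$ iterations, whatever the value of $m$ [3]. Bounds of this kind motivated the Core Vector Machine [15] and the SWAP method of Allende, Frandi, Ñanculef and Sartori [1]. The latter paper contrasts the resulting model sizes with the linear growth of exact SVM solutions [13], and reports that the speed of SWAP costs little accuracy. We ask whether a number of iterations independent of $m$, or merely sublinear in $m$, can guarantee a good classifier.

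**Earlier Work on Accuracy.** Loosli and Canu [12] repeated experiments of [15], obtained partly conflicting results, and traced them to the stopping criterion. Bordes et al. [2] observed that selecting the worst classified example works poorly on noisy data. The standard lower bounds for FW [3, 6] concern the objective and the sparsity. They leave open whether a coarse solution already predicts well.

**Contributions.** We prove two kinds of negative results.

The first covers all greedy methods and all $C$. On training sets with repeated inputs and a fraction $\eta$ of wrong labels, with ties broken by index, a constant advantage over guessing takes $\Omega(\eta m)$ iterations (Proposition 1). FW attains the linear order in $m$ (Proposition 2).

The second, our main contribution, covers all distributions on a cube in which both labels have a density bounded below. It makes no assumption on ties. With probability tending to one:

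- Started at a vertex with a fixed tolerance $\varepsilon<1/C$, FW returns a constant classifier as $m\to\infty$ (Proposition 3).
- From any start of bounded support, almost all of the first $T$ FW iterates are constant classifiers, provided $T\to\infty$ and $m\ge T(\ln T)^{2d+1}$ (Proposition 4).
- In the same regime, SWAP and its second-order variant produce constant classifiers in all but an $O(C)$ fraction of their non-drop steps (Proposition 5). This is informative only for very small $C$.

**Organization.** Section 2 recalls the algorithms. Section 3 gives the linear lower bound, and Section 4 analyzes the collapse. Section 5 discusses related results, and Section 6 concludes. The one-step estimates are proved in the Appendix.

**Notation.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and let $z_l=y_l\kappa(x_l,\cdot)$. Then $\|z_l\|^2=2$, and $|h(x)|\le\sqrt2\|h\|$ for $h\in\mathcal H$. We write $B=1+2C$ and $t_+=\max(t,0)$. The set of active indices, those with $\alpha_l>0$, is $\mathcal I$. The starting point has at most $p$ active indices. A prime marks a quantity after one iteration.

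## 2 Frank-Wolfe Methods for the $L_2$-SVM

### 2.1 The Algorithms and the Stopping Condition

Each iteration finds an *ascent index* $i\in\arg\max_l\nabla g(\alpha)_l$. A *FW step* maximizes $g$ on the segment from $\alpha$ to $e_i$.

SWAP [1] also picks the active index $j$ with the smallest gradient entry, and maximizes $g(\alpha+\lambda(e_i-e_j))$ over $\lambda\in[0,1]$. If this value is smaller than that of the FW step, it takes the FW step. Otherwise it moves the weight $\min(\lambda,\alpha_j)$ from $j$ to $i$. This is a *SWAP-add* step if $\lambda<\alpha_j$, and a *drop* step otherwise. The second-order variant SWAP-2o differs only in the choice of the active index $j$.

We also consider the away-step method (MFW) and the fully corrective method, as described in [1]. All five methods stop when

$$
\Delta^d(\alpha):=\nabla g(\alpha)_i-\alpha^T\nabla g(\alpha)\le\varepsilon. \tag{2}
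$$

Call an iteration *productive* if it increases $g$ at least as much as the FW step would. In all five methods $g$ never decreases, and only productive iterations can increase $|\mathcal I|$.

The non-drop steps of SWAP are productive. Its drop steps only move or merge existing weights and strictly increase $g$, so they cannot follow one another forever. We do not use the count of drop steps in [1], which is incomplete [10].

### 2.2 Rescaled Iterates

Put $A=CK$ and define

$$
N=\frac1{\alpha^TA\alpha},\qquad \beta=N\alpha,\qquad u=\sum\nolimits_l\beta_lz_l,\qquad \mu_l=y_lu(x_l),\qquad G=A\beta .
$$

The classifier is the sign of $u$. We have $G_l=\beta_l+C\mu_l$ and $\nabla g=-2G/(CN)$, so the ascent index minimizes $G$. Let $v=-G_i$. Since $\sum_l\beta_l=N=\beta^TA\beta$,

$$
N=\|\beta\|^2+C\|u\|^2,\qquad |\mathcal I|-N=\sum_{l\in\mathcal I}(1-\beta_l)^2+C\|u\|^2 . \tag{3}
$$

Using also $\alpha^TA\alpha\le B$, we obtain

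$$
\frac1B\le N\le|\mathcal I|,\qquad v\le\sqrt{2CN},\qquad \Delta^d=\frac{2(1+v)}{CN}=2(1+v)|g| . \tag{4}
$$

Write $\Delta N=N'-N$.

**Lemma 1.** *If $v>-1$, the FW step gives $\beta'=\rho\beta+\tau e_i$, where*

$$
\tau=\frac{1+v}{B-v^2/N}>0,\qquad \rho=1+\frac{\tau v}N>0 .
$$

*Moreover, $B\tau=1+\rho v$ and $\Delta N=\tau(1+v)\ge(1+v)^2/B$.*

*Proof.* If $v\ge0$, then $B-v^2/N\ge1$ by (4). If $-1<v<0$, then $BN\ge1$ gives $\tau>0$ and $\tau|v|/N\le|v|/(1+|v|)<1$. So $\tau,\rho>0$.

The definitions give $B\tau=1+\rho v$, which says that $e_i^TA\beta'=1$. They also give $\alpha^TA\beta'=\rho-\tau v/N=1$. Hence $\beta'/\sum_l\beta'_l$ is an interior point of the segment at which the derivative of $g$ along the segment vanishes. Finally, $\beta'^TA\beta'=\rho N+\tau=\sum_l\beta'_l$. Thus $\beta'$ is correctly scaled and $N'=N+\tau(1+v)$. ∎

## 3 A Linear Lower Bound for Greedy Methods

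### 3.1 Main Construction

**Definition 1.** A *greedy method* starts with the examples in a set $\mathcal I_0$ of $p$ indices, chosen independently of the labels. At each iteration it receives the smallest ascent index and the corresponding example. Its iterates are supported on the indices seen so far. They depend, as does the decision to stop, only on these indices, their examples and internal random bits.

The five methods above are greedy when ties are broken by index. The initialization of [1], which solves (1) on a random subset, is allowed.

Fix distinct inputs $\xi_1,\dots,\xi_n$, a noise rate $\eta\in(0,1/2)$, and an integer $q$ such that $\eta q$ is a positive integer. For a target $f:\{\xi_1,\dots,\xi_n\}\to\{\pm1\}$, the training set $\mathcal T_f$ lists two blocks, in this order:

1. for each input $\xi$, $\eta q$ copies of $(\xi,+1)$ and $\eta q$ copies of $(\xi,-1)$;
2. for each input $\xi$, $(1-2\eta)q$ copies of $(\xi,f(\xi))$.

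Thus $m=nq$, and a fraction $\eta$ of the labels at each input disagree with $f$. Let $\mathrm{err}$ be the fraction of $\mathcal T_f$ that a classifier gets wrong. Its least possible value is $\eta$.

**Proposition 1.** *Let $f$ be uniformly random, and let $C,\sigma>0$ be arbitrary.*

*(a) The output of any greedy method that stops within $T$ iterations satisfies*

$$
\mathbb E\,\mathrm{err}\ \ge\ \frac12-\Big(\frac12-\eta\Big)\Big(\frac pn+\frac T{\eta m}\Big).
$$

*(b) Run any of the five methods as a greedy method with stopping condition (2). If $\eta q>p+1+10B/(C\varepsilon)$, then $\mathbb E\,\mathrm{err}\ge\frac12-\frac p{2n}$.*

*Proof.* Fix $\mathcal I_0$ and the random bits. Call $\xi$ *exposed* in either of two cases:

- $\mathcal I_0$ contains a second-block example at $\xi$;
- at some iterate, all first-block copies of $(\xi,+1)$, or all those of $(\xi,-1)$, are active.

Suppose $\xi$ is not exposed. An unseen second-block example at $\xi$, whatever its label, has the same $G_l$ as an inactive first-block copy with a smaller index. So it is never received. By induction on the iterations, reversing $f(\xi)$ leaves the run unchanged.

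This reversal therefore pairs the targets for which $\xi$ is not exposed. Within a pair, the error rates at $\xi$ are $\eta$ and $1-\eta$. At an exposed input the error rate is at least $\eta$. Hence

$$
\mathbb E\,\mathrm{err}\ge\tfrac12-(\tfrac12-\eta)\,\mathbb E[\text{number of exposed inputs}]/n .
$$

At most $p$ inputs occur in $\mathcal I_0$. Exposing any other input requires $\eta q$ received indices. This proves (a).

For (b), note that while $|\mathcal I|<\eta q$, some inactive example has $\mu_l\le0$, so $v\ge0$. By Lemma 1, each productive iteration then increases $N$ by at least $1/B$. After $\lceil2B/(C\varepsilon)\rceil$ of them, $|g|=1/(CN)\le\varepsilon/2$.

As long as (2) fails, a FW step increases $g$ by

$$
\frac{(\Delta^d)^2}{4(e_i-\alpha)^TK(e_i-\alpha)}\ \ge\ \frac{C\varepsilon^2}{16B}.
$$

Since $g<0$, at most $8B/(C\varepsilon)$ further productive iterations occur. So $|\mathcal I|$ never reaches $\eta q$, and at most $p$ inputs are exposed. This count also proves termination, except for MFW, for which see [10, Theorems 1 and 2]. ∎

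For example, take $p=20$ as in [1], and $n=1000$. For every fixed tolerance and noise rate, the expected error of SWAP is at least $49\%$ once $m$ is large.

### 3.2 A Matching Upper Bound

The SVM itself handles these training sets well. Its primal objective is

$$
J(h)=\|h\|^2/C+\sum\nolimits_l(1-y_lh(x_l))_+^2,\qquad h\in\mathcal H .
$$

**Proposition 2.** *Let $0<\gamma<1$. In any of the five methods, at most $Bm/\gamma^2$ productive iterations start from a point with $\Delta^d>2\gamma|g|$. At any point with $\Delta^d\le2\gamma|g|$, the function $h=Cu/(1-\gamma)$ satisfies $J(h)\le(1-\gamma)^{-2}\inf J$. On $\mathcal T_f$, as $q\to\infty$ with the other parameters fixed, such a point has*

$$
\mathrm{err}\le\eta+\frac{(1-\gamma)^{-2}-1}{1-2\eta}+O(1/q).
$$

*Proof.* By (4), $\Delta^d>2\gamma|g|$ means $1+v>\gamma$. A productive iteration then increases $N$ by at least $\gamma^2/B$, and $N\le m$.

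If $1+v\le\gamma$, then all $G_l\ge1-\gamma$, so $(1-y_lh(x_l))_+\le\beta_l/(1-\gamma)$. By (3), $J(h)\le N/(1-\gamma)^2$. For any $\tilde h\in\mathcal H$, the Cauchy-Schwarz inequality gives

$$
N=\sum\nolimits_l\beta_l\le\langle u,\tilde h\rangle+\sum\nolimits_l\beta_l(1-y_l\tilde h(x_l))_+\le\sqrt{N\,J(\tilde h)} .
$$

Hence $N\le\inf J$.

On $\mathcal T_f$, interpolating $(1-2\eta)f$ shows that $\inf J/m\le4\eta(1-\eta)+O(1/q)$. The mean loss at an input with $f(\xi)h(\xi)=t$ is $(1-\eta)(1-t)_+^2+\eta(1+t)_+^2$. This is always at least $4\eta(1-\eta)$, and it is at least $1$ if $t\le0$. So the fraction $\theta$ of inputs with $t\le0$ satisfies

$$
(1-2\eta)^2\theta\le(1-\gamma)^{-2}-1+O(1/q).
$$

Finally, $\mathrm{err}\le\eta+(1-2\eta)\theta$. ∎

Thus, for fixed $\eta$ and $n\gg p$, FW learns these training sets in $\Theta(m)$ iterations.

## 4 Analysis of FW and SWAP on Noisy Distributions

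The argument of Section 3 needs repeated inputs. With continuous inputs, the position of each selected example carries information about the distribution, so we must study the actual dynamics. Let $X=[0,1]^d$. We use the following hypotheses.

**H1.** The examples are i.i.d. in $X\times\{\pm1\}$. There is $c_0>0$ such that $\Pr(x\in E,\ y=s)\ge c_0\,\mathrm{vol}(E)$ for both labels $s$ and all measurable $E\subset X$.

**H2.** $m\ge T(\ln T)^{2d+1}$.

The parameters $C,\sigma,d,c_0,p$ are fixed, and $T\to\infty$. Terms $o(\cdot)$ may depend on these parameters. They are uniform in $m$, the starting point, the tie-breaking and the iteration.

We write $a=\max_X|u|$ and $\kappa_0=e^{-d/(2\sigma^2)}$, so that $\kappa\ge1+\kappa_0$ on $X\times X$. An iterate is *collapsed* if $u$ has no zero in $X$. Its classifier is then constant on $X$.

**Remark 1.** H1 holds if the input density is bounded below and the labels of any measurable rule are flipped with probability $\eta\in(0,1/2)$. If the classes are balanced, a collapsed iterate has test error exactly $1/2$. In contrast, $\mathcal H$ is dense in $L^2$ of the input distribution [14, Chapter 4]. By the law of large numbers, the exact SVM therefore has training error at most $\inf J/m\le4\eta(1-\eta)+o(1)$ in probability, for every fixed $C$.

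The data enter the analysis only through the next lemma, proved in Appendix A.1. It says that the selected example lies where $|u|$ is nearly maximal and carries the opposite label.

**Lemma 2.** *Suppose H1 and H2 hold. With probability $1-o(1)$, every feasible point with $|\mathcal I|\le T+p$ and every ascent index satisfy*

$$
0\le Ca-v=\beta_i+C(a+\mu_i)\le o(1)\,(1+v). \tag{5}
$$

From now on we work on this event. Both $\beta_i$ and $a+\mu_i$ are nonnegative, so both are $o(1+v)$. Also $v\ge-o(1)$. By Lemma 1 and (4), every productive iteration has $\Delta N\ge(1-o(1))/B$, and every FW step satisfies

$$
\frac{1+v}B\le\tau\le1+v,\qquad \tau^2\le\Delta N,\qquad |\rho-1|\le\frac{\Delta N}N,\qquad \rho=O(1). \tag{6}
$$

### 4.1 The Classifier Returned at a Fixed Tolerance

**Proposition 3.** *Suppose H1 holds, and fix $0<\varepsilon<1/C$. Start FW at a vertex and stop it by (2). The probability that the output is collapsed tends to $1$ as $m\to\infty$.*

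*Proof.* Use Lemma 2 with $T=\lfloor\sqrt m\rfloor$. Suppose that $N$ converges and that $u=yb\,\kappa(x,\cdot)+o(1)$ uniformly on $X$, for some $x\in X$, a sign $y$ and a constant $b>0$.

By (5), $v\to2Cb$ and $\mu_i\to-2b$. This forces $y_i=-y$ and $\|x_i-x\|\to0$. By Lemma 1, $\rho$, $\tau$ and $N'$ converge. In terms of their limits,

$$
u'=-yb'\kappa(x,\cdot)+o(1),\qquad b'=\tau-\rho b=(1-\rho b)/B .
$$

At the start $b=N=1/B$, which gives $\tau=1$ and $\rho=B$. Hence $u_1=o(1)$ and $N_1\to2$. The next step has $v\to0$ and $\tau\to1/B$, so $u_2$ has the form above with $b=1/B$.

Whenever $N\ge2$ and $0<b\le1/B$, the limits satisfy $v<1$, $\tau<2$ and $\rho<1+v\le B$. Thus $0<b'<1/B$. By induction, for each fixed $k\ge2$, iterate $k$ is collapsed when $m$ is large.

By (4), the gaps at iterates $0$ and $1$ are at least $1/C-o(1)>\varepsilon$. The gap at a fixed iterate $k\ge2$ is at most $(4+o(1))B/(Ck)$. So the method stops at some $k$ with $2\le k\le\lceil5B/(C\varepsilon)\rceil$. ∎

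### 4.2 Collapse over Nearly Linearly Many Iterations

The preceding proof follows one special orbit for a bounded time. To treat other starting points and long runs, we introduce the potential

$$
V(u)=\|u\|^2-F(a),\qquad F(a)=\frac{a+Ca^2/2}{B}.
$$

Since $a^2\le2\|u\|^2$ and $C/B<1/2$, we have $V\ge a^2/4-a\ge-1$.

The idea is the following. When a step overshoots at $x_i$, a nearby example with the opposite label becomes violated, so the next violation is at least as large as the overshoot. This prevents $V$ from increasing, apart from rescaling. A step that fails to reverse the whole classifier decreases $V$ by a definite amount. Appendix A.2 proves the precise statement.

**Lemma 3.** *A FW step from a point that satisfies (5) and $N\ge T^{1/4}$ obeys*

$$
V(u')=\rho^2V(u)-W+o(\tau^2),
$$

*where $W\ge0$ and $W\ge\tau(2\rho a-5\tau)$. If the new iterate is not collapsed, then $W\ge C\kappa_0^2/(3B^3)$.*

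In the next two propositions the methods are run without a stopping condition.

**Proposition 4.** *Suppose H1 and H2 hold, and fix any $C,\sigma>0$. With probability $1-o(1)$, for every starting point with at most $p$ active indices, all but $o(T)$ of the first $T$ FW iterates are collapsed.*

*Proof.* Let $T_0=\lceil T^{1/3}\rceil$ and $T_1=\lceil T^{2/3}\rceil$. We have $(1-o(1))k/B\le N_k\le k+p$, so Lemma 3 applies for $T_0\le k<T$. Let its error term be at most $\theta\tau^2$, with $0\le\theta=o(1)$.

We first show that the rescaling is harmless. Put $U=V-\theta\|\beta\|^2$. Since $\|\beta'\|^2\ge\rho^2\|\beta\|^2+\tau^2$, Lemma 3 gives $U'\le\rho^2U$. Therefore

$$
\frac{U'_+}{\|\beta'\|^2}\le\frac{U_+}{\|\beta\|^2}\Big(1-\frac{\tau^2}{\|\beta'\|^2}\Big)\le\frac{U_+}{\|\beta\|^2}\Big(1-\frac1{2B^2(k+1+p)}\Big).
$$

At $k=T_0$, the bounds $U\le N/C$ and $\|\beta\|^2\ge N^2/|\mathcal I|$ give $U_+/\|\beta\|^2=O(1)$. The product of the contraction factors from $T_0$ to $T_1$ tends to zero. Since $\|\beta\|^2\le N$ and $V\ge-1$, we obtain $|V_k|=o(N_k)$ uniformly for $T_1\le k\le T$.

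By (6), it follows that $|(\rho_k^2-1)V_k|=o(\Delta N_k)$ in this range. Summing Lemma 3,

$$
\sum_{k=T_1}^{T-1}W_k\le V_{T_1}-V_T+o(1)\sum_{k=T_1}^{T-1}\Delta N_k=o(T).
$$

Each iterate after $T_1$ that is not collapsed contributes a fixed positive amount to the left side. ∎

**Remark 2.** Proposition 4 also holds, for any given start, if $i$ is the best of $\lceil(\ln T)^{2d+2}\rceil$ indices drawn uniformly at each iteration, in the manner of [5, 15]. Its proof uses only (5) for the chosen index. By Appendix A.1, a fraction $\Omega((\ln T)^{-2d-1/2})$ of all indices are good enough to ensure (5). With probability $1-o(1)$, each of the $T$ samples contains one.

### 4.3 Collapse of the SWAP Method

SWAP steps can increase $V$. When $C$ is small, however, a SWAP step is selected only if it substantially reduces $\|u\|$ or splits a large weight. We therefore add a penalty on large weights:

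$$
\Phi=V+\Lambda R,\qquad R(\beta)=\sum\nolimits_l\psi(\beta_l),\qquad \psi(t)=(t-1.1)_+^2,\qquad \Lambda=2000 .
$$

After $\ell\le T$ non-drop steps, $(1-o(1))\ell/B\le N\le|\mathcal I|\le\ell+p$. If $\ell\ge T_0$, then $\ell+p+1\le(1+3C)N$. By (3) and (4),

$$
\|u\|^2\le3N,\qquad \sum_{l\in\mathcal I}(1-\beta_l)^2\le3CN,\qquad N'\le(1+3C)N . \tag{7}
$$

The next lemma is proved in Appendix A.3.

**Lemma 4.** *Let $100\Lambda C\le1$. Consider an iteration of SWAP or SWAP-2o preceded by $\ell$ non-drop steps, where $T_0\le\ell<T$. If it is a SWAP-add or drop step, then $\Phi'-\Phi\le-\Delta N$. If it is a FW step, then*

$$
\Phi'-\Phi\le-\frac W2+\tau|v|\Big(\frac{3|V|}N+100\Lambda C\Big)+o(\tau^2).
$$

**Proposition 5.** *Suppose H1 and H2 hold. There is an absolute constant $M$ such that the following holds with probability $1-o(1)$. For every starting point with at most $p$ active indices, all but $(MC/\kappa_0^2+o(1))T$ of the first $T$ non-drop steps of SWAP, or of SWAP-2o, produce collapsed iterates.*

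*Proof.* Taking $M\ge100\Lambda$, we may assume $100\Lambda C\le1$, since otherwise the claim is empty.

For a FW step, $\tau v=\Delta N-\tau$ and $v\ge-o(1)$. Hence $\tau|v|\le\Delta N-1/B+o(1)$. SWAP-add steps have $\Delta N\ge1/B-o(1)$, and drop steps have $\Delta N\ge0$. Summing up to the $\ell$-th non-drop step, for $T_0\le\ell\le T$,

$$
\sum_{\text{FW steps}}\tau|v|\le\ell+p-\ell/B+o(\ell)\le3C\ell . \tag{8}
$$

We now sum Lemma 4 twice. By (7), $|V|\le3N$ and $\Phi=O(N)$. Summing from the $T_0$-th non-drop step and using (8), every iterate preceded by $\ell\in[T_1,T)$ non-drop steps satisfies

$$
V\le\Phi\le O(T_0)+30C\ell+o(\ell).
$$

Thus $|V|\le32CN$ in this range. With this better bound, summing from the $T_1$-th non-drop step to the $T$-th gives

$$
\sum_{\text{FW steps}}\frac W2+\sum_{\text{other steps}}\Delta N\le3(96+100\Lambda)C^2T+o(T).
$$

So there are $O(C^2)T+o(T)$ SWAP-add steps. By Lemma 3, at most $O(C/\kappa_0^2)T+o(T)$ FW steps produce an iterate that is not collapsed. The constants in both $O(\cdot)$ terms are absolute. ∎

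The proof gives $M=4\cdot10^6$, which we have not tried to optimize. Proposition 5 therefore says nothing about the values of $C$ used in the experiments of [1]. For those values, our result on SWAP is Proposition 1.

## 5 Relation to Other Results

**Optimization and Prediction.** Hush et al. [8] and Cotter et al. [4] convert optimization accuracy into primal or predictive guarantees, and so obtain upper bounds on training time. Proposition 2 is an elementary statement of that type. Steinwart [13] shows that exact SVM solutions on noisy data have linearly many support vectors. This does not exclude accurate sparse approximations. Our results show that the methods studied here can fail to find them.

**Label Noise.** Long and Servedio [11] construct distributions on which random label noise defeats convex potential boosters. In their examples the minimizer of the loss is itself a poor classifier. Here the minimizer is good and the failure lies in the path towards it. The failure also occurs for every distribution satisfying H1.

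**Sources of the Technique.** The scaling of Section 2.2 is the usual passage between the nearest-point and maximum-margin forms of the SVM [9]. The potential $V$ was suggested by the energy functions that force period two in symmetric threshold networks [7]. Here the symmetry is approximate and comes from the noise.

## 6 Conclusions

Under label noise, a bound on the primal-dual gap that is independent of $m$ does not yield a bound on the classification error. In the worst case, every greedy method needs linearly many iterations. On every distribution satisfying H1, FW spends almost all of a nearly linear number of iterations at constant classifiers. These statements concern large $m$ and do not contradict the accuracies measured in [1]. Proposition 2 shows that a *relative* gap is a safe stopping condition.

We have not determined whether SWAP collapses on continuous distributions for moderate or large $C$, nor whether the logarithmic factor in H2 can be removed.

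## A Technical Results

### A.1 The Ascent Index on Noisy Data

*Proof of Lemma 2.* By (3) and (4), $\|u\|^2\le(T+p)/C$. Let $\nu=\lceil\ln T\rceil$. The reproducing property bounds the $\nu$-th derivative of $u$ along a coordinate axis:

$$
|\partial^\nu u(x)|\le\|u\|\,\big(\partial_x^\nu\partial_{x'}^\nu\kappa(x,x')|_{x'=x}\big)^{1/2}=\|u\|\,\sigma^{-\nu}\sqrt{(2\nu-1)!!}\le\|u\|\,(\sqrt2/\sigma)^\nu\sqrt{\nu!}.
$$

Restrict $u$ to an axis-parallel unit segment in $X$, and let $\pi$ be its Taylor polynomial of degree $\nu-1$ at an endpoint. On the segment, both $|u-\pi|$ and $|\partial u-\partial\pi|$ are at most

$$
\zeta=\sqrt{(T+p)/C}\ \ \nu\,(\sqrt2/\sigma)^\nu/\sqrt{\nu!}=o(1).
$$

Markov's inequality for polynomials of degree at most $\nu$ on a unit interval states that $\max|\partial\pi|\le2\nu^2\max|\pi|$. Hence every first partial derivative of $u$ on $X$ is bounded by $2\nu^2(a+\zeta)+\zeta\le3\nu^2(1+a)$.

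Divide $X$ into $L^d$ equal cubes, with $L=\lceil(\ln T)^{2+1/(2d)}\rceil$. On each cube, $u$ varies by at most $3d\nu^2(1+a)/L=o(1+a)$.

By H1 and H2, the expected number of examples with a given label in a given cube is at least $c_0mL^{-d}=\Omega(T\sqrt{\ln T})$. By the Chernoff and union bounds, with probability $1-o(1)$ all these $2L^d$ counts are at least $c_0mL^{-d}/2\ge2(T+p)$. This event does not depend on $\alpha$.

On this event, choose $x^*\in X$ and a sign $s$ with $su(x^*)=-a$. At least half of the examples with label $s$ in the cube of $x^*$ are inactive. Any such example $l$ satisfies

$$
-v\le G_l=C\mu_l\le-Ca+o(1+a).
$$

In particular $1+v\ge(1+Ca)/2$, so the error term is $o(1+v)$. The other parts of (5) follow from $-v=\beta_i+C\mu_i$ and $\mu_i\ge-a$. ∎

### A.2 Change of the Potential after Frank-Wolfe Steps

A bar denotes multiplication by $\rho$, as in $\bar u=\rho u$ and $\bar a=\rho a$. For every $\rho>0$,

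$$
V(\bar u)=\rho^2V(u)+\rho(\rho-1)a/B. \tag{9}
$$

*Proof of Lemma 3.* We have $u'=\bar u+\tau z_i$. Thus $\mu'_i=\bar\mu_i+2\tau$ and $|a'-\bar a|\le2\tau$. From (5), (6) and $B\tau=1+\rho v$,

$$
\bar\mu_i=-\bar a+o(\tau),\qquad (1+C\bar a)/B=\tau+o(\tau).
$$

Consequently,

$$
\|u'\|^2-\|\bar u\|^2=\tau(\bar\mu_i+\mu_i')=\tau(a'-\bar a)-\tau(a'-\mu'_i)+o(\tau^2),
$$

$$
F(a')-F(\bar a)=\tau(a'-\bar a)+\frac C{2B}(a'-\bar a)^2+o(\tau^2).
$$

Subtracting gives $V(u')=V(\bar u)-W+o(\tau^2)$, where

$$
W:=\tau(a'-\mu'_i)+\frac C{2B}(a'-\bar a)^2\ge0 .
$$

The last term of (9) equals $\rho\tau va/(BN)$. It is $o(\tau^2)$, because $|v|=O(\tau)$ and $a=O(\sqrt N)$. This proves the identity in the lemma.

Next, $\bar a-\mu_i'=2(\bar a-\tau)+o(\tau)$. Together with $a'\ge\bar a-2\tau$, this gives $W\ge\tau(2\bar a-5\tau)$.

Finally, $y_iu'\ge-\bar a+\tau(1+\kappa_0)$ throughout $X$. If the new iterate is not collapsed, it follows that $\bar a\ge\tau(1+\kappa_0)$. Then

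$$
(a'-\mu'_i)+(\bar a-a')=\bar a-\mu'_i\ge\tfrac32\kappa_0\tau .
$$

So either $a'-\mu'_i\ge\kappa_0\tau/2$ or $\bar a-a'\ge\kappa_0\tau$. In both cases $W\ge C\kappa_0^2\tau^2/(2B)\ge C\kappa_0^2/(3B^3)$. ∎

### A.3 Change of the Potential along a SWAP Run

*Proof of Lemma 4.* We treat each step as a rescaling followed by a change in one or two weights.

**Rescaling.** Let $1\le\rho\le1.03$. By convexity, $\psi(\rho t)-\psi(t)\le2(\rho-1)\,t\,(\rho t-1.1)_+$. The right side vanishes unless $t>1.1/1.03$. In that case $t\le16(t-1)$ and $\rho t-1.1\le1.03(t-1)$. So (7) gives

$$
R(\rho\beta)-R(\beta)\le100\,C\,|\rho-1|\,N. \tag{10}
$$

This also holds for $0<\rho<1$, since $R$ then does not increase.

**FW steps.** Here $|\rho-1|N=\tau|v|$, and $\rho\le1.03$ by (6) and (7). By Lemma 3 and (10), it suffices to show that $\Lambda\psi(\bar\beta_i+\tau)\le W/2$.

As $\bar\beta_i=o(\tau)$, the left side is at most $2\Lambda\tau^2$, and it vanishes unless $\tau\ge1.09$. In that case $C\bar a\ge\rho v=B\tau-1\ge\tau/15$. Lemma 3 then gives $W\ge\tau^2(2/(15C)-5)\ge4\Lambda\tau^2$.

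**SWAP-add and drop steps.** Put

$$
s=G_j-G_i\ge0,\qquad D=2+C\|z_i-z_j\|^2\in[2,2+8C].
$$

The line search along $e_i-e_j$ reduces $\alpha^TA\alpha$ by at most $s^2/(DN^2)$. By Lemma 1, the FW step reduces it by

$$
\frac{(1+v)^2}{N^2\big(B+(1+2v)/N\big)},
$$

where $(1+2v)/N=o(1)$ by (4). Since the SWAP direction was selected,

$$
s\ge1.4(1+v)\ge1.39 . \tag{11}
$$

Let $t=\min(s/D,\beta_j)$ and $\Gamma=2ts-t^2D$. Then $1/N'=(N-\Gamma)/N^2$. For this step define $\rho=N'/N\in[1,1.03]$ and $\tau=\rho t$. We obtain

$$
\beta'=\bar\beta+\tau(e_i-e_j),\qquad \tau=\min(\bar s/D,\bar\beta_j)\le\bar s/2,\qquad \Delta N=\rho\Gamma\le2\tau\bar s .
$$

By (7), (9) and (10), passing from $\beta$ to $\bar\beta$ increases $\Phi$ by at most

$$
(9+o(1)+100\Lambda C)\Delta N\le11\Delta N .
$$

It therefore suffices to show that the transfer from $j$ to $i$ decreases $\Phi$ by at least $24\tau\bar s$.

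By (5) and (11), $\bar\beta_i$ and $\bar a+\bar\mu_i$ are $o(\bar s)$, and $1+C\bar a\le\bar s$. Since $F$ is convex and $|a'-\bar a|\le4\tau$, we have $F(\bar a)-F(a')\le4\tau\bar s$. Also $\tau^2\|z_i-z_j\|^2\le8\tau^2\le4\tau\bar s$. Hence

$$
V(u')-V(\bar u)\le-2\tau(\bar\mu_j-\bar\mu_i)+8\tau\bar s. \tag{12}
$$

Recall that $\bar s=\bar\beta_j-\bar\beta_i+C(\bar\mu_j-\bar\mu_i)$, and note that $\bar\beta_i+\tau\le0.51\bar s$.

*Case 1: $C(\bar\mu_j-\bar\mu_i)\ge\bar s/20$.* The transfer increases $R$ by at most $2\tau(\bar\beta_i+\tau)\le2\tau\bar s$. By (12), the change in $\Phi$ is at most

$$
\big(8+2\Lambda-1/(10C)\big)\tau\bar s\le-24\tau\bar s .
$$

*Case 2: $C(\bar\mu_j-\bar\mu_i)<\bar s/20$.* Now $\bar\beta_j>0.95\bar s$, so $\tau=\bar s/D\ge0.44\bar s$. By convexity of $\psi$,

$$
\psi(\bar\beta_j)-\psi(\bar\beta_j-\tau)\ge\psi(0.95\bar s)-\psi(0.51\bar s).
$$

We have $\psi(\theta t)\le\theta^2\psi(t)$ for $0\le\theta\le1$, and $1.1\le0.8\bar s$ by (11). So the change in $R$ is at most

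$$
2\psi(0.51\bar s)-\psi(0.95\bar s)\le-0.4\,\psi(0.95\bar s)\le-0.4\,(0.15\bar s)^2\le-0.018\,\tau\bar s .
$$

Since $\bar\mu_j-\bar\mu_i\ge-(\bar a+\bar\mu_i)=-o(\bar s)$, the right side of (12) is at most $9\tau\bar s$. The change in $\Phi$ is thus at most $(9-0.018\Lambda)\tau\bar s=-27\tau\bar s$.

The rule for choosing the active index $j$ was never used, so the proof covers both SWAP and SWAP-2o. ∎

## References

[1] H. Allende, E. Frandi, R. Ñanculef and C. Sartori. A novel Frank-Wolfe algorithm. Analysis and applications to large-scale SVM training. arXiv:1304.1014, 2013.

[2] A. Bordes, S. Ertekin, J. Weston and L. Bottou. Fast kernel classifiers with online and active learning. *JMLR* 6, 2005.

[3] K. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms* 6(4), 2010.

[4] A. Cotter, S. Shalev-Shwartz and N. Srebro. The kernelized stochastic batch perceptron. *ICML*, 2012.

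[5] E. Frandi, R. Ñanculef and J. Suykens. Complexity issues and randomization strategies in Frank-Wolfe algorithms for machine learning. arXiv:1410.4062, 2014.

[6] B. Gärtner and M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.

[7] E. Goles, F. Fogelman-Soulié and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics* 12, 1985.

[8] D. Hush, P. Kelly, C. Scovel and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *JMLR* 7, 2006.

[9] S. Keerthi, S. Shevade, C. Bhattacharyya and K. Murthy. A fast iterative nearest point algorithm for support vector machine classifier design. *IEEE Transactions on Neural Networks* 11, 2000.

[10] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015.

[11] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.

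[12] G. Loosli and S. Canu. Comments on the "Core vector machines: fast SVM training on very large data sets". *JMLR* 8, 2007.

[13] I. Steinwart. Sparseness of support vector machines. *JMLR* 4, 2003.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] I. Tsang, J. Kwok and P.-M. Cheung. Core vector machines: fast SVM training on very large data sets. *JMLR* 6, 2005.
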